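# On infinitely divisible distributions whose convolution operators are isomorphisms of Besov spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask at which times the transition operator of a real Lévy process shifts the whole Besov scale isomorphically. The set of these times is empty, an arithmetic progression $t_0\mathbb N$, or $(0,\infty)$, and all three cases occur. The last case holds if and only if there is no diffusion component and the Lévy measure has a logarithmic tail at zero and satisfies an integral Zygmund condition. For symmetric or one-sided Lévy measures the same conditions are necessary and sufficient at any single time. No regularity of the Lévy measure is assumed.

## 1 Introduction

An infinitely divisible distribution (IDD) $\mu$ on $\mathbb R$ with triplet $(\sigma^2,\gamma,\nu)$ has the characteristic function $\varphi=e^\psi$, where
$$\psi(u)=-\frac{\sigma^2}{2}u^2+i\gamma u+\int\big(e^{iux}-1-iux\mathbf 1_{[-1,1]}(x)\big)\nu(dx).$$
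If $|\varphi|$ decays polynomially, convolution with $\mu$ gains derivatives and deconvolution loses them. We ask for which triplets gain and loss agree exactly. We say that $\mu$ has *exact order* $\alpha\ge0$ if
$$B^s_{p,q}(\mathbb R)\ni f\mapsto \mu*f\in B^{s+\alpha}_{p,q}(\mathbb R)\tag{1}$$
is an isomorphism for all $s\in\mathbb R$ and $1\le p,q\le\infty$. For $p=2$ this only means $|\varphi(u)|\asymp(1+|u|)^{-\alpha}$. The decisive case is the Hölder–Zygmund scale $p=q=\infty$. In the deconvolution model $Y=X+\varepsilon$ with $\varepsilon\sim\mu$, exact order says that every Besov condition on the law of $X$ is equivalent to one on the law of $Y$.

Earlier work bounds the inverse of (1). Nickl and Reiß (2012) use Mihlin's theorem under the condition $|\mathcal F[x\nu](u)|\lesssim(1+|u|)^{-1}$. Trabs (2014) imposes a variation condition on the symmetrized Lévy measure and obtains that $1/\varphi$ is a Fourier multiplier of some finite order if and only if $|\varphi|$ has a polynomial lower bound. On the smoothing side, Wolfe (1971) determined the differentiability of self-decomposable densities. Berger (2018) bounds integral moduli of continuity by comparison with that case, and Hu and Zhao (2023) give regularity estimates for generators with weakly singular kernels. All these results assume some structure of $\nu$ in advance.

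We make no such assumption. The answer involves the two conditions
$$\sigma^2=0\quad\text{and}\quad\nu(\{|x|>r\})=\alpha\log(1/r)+O(1)\quad\text{as }r\downarrow0,\tag{L}$$
$$\sup_{0<h\le1}\ \frac1h\int_{|x|>2h}\big|\nu((x,x+h])-\nu((x-h,x])\big|\,dx<\infty.\tag{Z}$$
Condition (Z) is the integral smoothness condition of Zygmund (1945) for the tail function of $\nu$, away from its singularity.

We show that all convolution powers $\mu^{*t}$ have an exact order if and only if (L) and (Z) hold. If $\nu$ is symmetric or one-sided, these conditions are already necessary for $\mu$ itself. For general $\nu$ exactly one further phenomenon occurs: the times at which $\mu^{*t}$ has an exact order can form a progression $t_0\mathbb N$. This happens even when $|\varphi|$ is the characteristic function of the Laplace law. For this lattice case we give a necessary condition and an example, but no criterion in terms of $\nu$.

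Sufficiency follows from Littlewood–Paley theory. For necessity, bounds for $\varphi$ and $1/\varphi$ must be turned into bounds for $\log\varphi$, uniformly over dyadic frequency intervals. The Wiener–Lévy theorem gives no such uniformity, cf. Nikolski (1999). We obtain it by applying the structure theory of Taylor (1971) to a quotient of an ultrapower of $\ell^1(\mathbb Z)$.

## 2 Dyadic bounds for the characteristic exponent

We write $\mathcal F\rho(u)=\int e^{iux}\rho(dx)$, and $\nu_s(B)=\nu(B)+\nu(-B)$ for Borel sets $B\subseteq(0,\infty)$. A family of continuous functions $f$ on an open interval $\Omega$ is *$A$-bounded* if, for each $\zeta\in C_c^\infty(\Omega)$, the norms $\|\mathcal F^{-1}[\zeta f]\|_{L^1}$ are bounded over the family. By default $\Omega=(0,\infty)$.

For a compact interval $J$ shorter than $2\pi$, let $A(J)$ be the Banach algebra of restrictions to $J$ of the functions $\hat a(v)=\sum_xa(x)e^{ivx}$, $a\in\ell^1(\mathbb Z)$, with the quotient norm. A family is $A$-bounded if and only if it is bounded in $A(J)$ for all such $J\subseteq\Omega$ (Rudin, 1962, Sect. 2.7). Hence the property is preserved by sums, products and exponentials. It holds for families that are locally bounded in $C^1$, and for Fourier transforms of measures of uniformly bounded total variation.

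Let $(\zeta_j)_{j\ge0}$ be a standard dyadic resolution of unity, and let $\tilde\zeta_j$ be the sum of $\zeta_j$ and its neighbors. Given $\alpha\ge0$, put
$$\psi_R(v):=\psi(Rv)+\alpha\log R,\qquad R\ge1.$$
The first lemma is a form of the classical description of multipliers on Besov spaces (Triebel, 2010, Sect. 2.6).

**Lemma 1.** *The following are equivalent:*

1. *$\mu$ has exact order $\alpha$;*
2. *(1) is an isomorphism for one triple $(s,p,q)$ with $p\in\{1,\infty\}$;*
3. *the families $(e^{\psi_R})_{R\ge1}$ and $(e^{-\psi_R})_{R\ge1}$ are $A$-bounded.*

*Proof.* Since $\varphi$ has no zeros, Wiener's lemma shows that $1/\varphi$ lies locally in $\mathcal FL^1$. Together with $\varphi(-u)=\overline{\varphi(u)}$, statement 3 gives $\|\mathcal F^{-1}[\tilde\zeta_j\varphi^{\pm1}]\|_{L^1}\lesssim2^{\mp j\alpha}$. Young's inequality on each dyadic block yields statement 1, which contains statement 2.

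Assume statement 2 and fix $\zeta\in C_c^\infty(0,\infty)$. For $f\in L^p$ with spectrum in $R\operatorname{supp}\zeta$ we have $\|f\|_{B^s_{p,q}}\asymp R^s\|f\|_{L^p}$, and hence $\|\mu*f\|_{L^p}\asymp R^{-\alpha}\|f\|_{L^p}$. Apply this to $f=\mathcal F^{-1}[\zeta(\cdot/R)]*g$ and to $f=\mathcal F^{-1}[\zeta(\cdot/R)/\varphi]*g$ with $g\in L^p$. Statement 3 follows, because the norm of a convolution operator on $L^1$ or $L^\infty$ is the $L^1$-norm of its kernel. ∎

The bound for $e^{-\psi_R}$ used only the boundedness of the deconvolution map.

**Lemma 2.** *If $|\varphi(u)|\asymp(1+|u|)^{-\alpha}$, then (L) holds.*

*Proof.* Clearly $\sigma^2=0$. For $R\ge1$,
$$G(R):=\int\frac{R^2x^2}{1+R^2x^2}\,\nu(dx)=-\int_0^\infty\operatorname{Re}\psi(Rv)e^{-v}dv=\alpha\log R+O(1).$$
The integrand of $G(2R)-G(R)$ is nonnegative, and it is at least $1/8$ for $1<R|x|\le2$. Thus
$$\sup_{r>0}\nu(\{r<|x|\le2r\})<\infty.\tag{2}$$
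It follows that $|G(R)-\nu(\{|x|>1/R\})|\le\int\min\{(Rx)^2,(Rx)^{-2}\}\nu(dx)\lesssim1$. ∎

Condition (L) itself implies (2), and so $\int_{|x|\le r}|x|\nu(dx)\lesssim r$. Translations do not affect exact order. Under (L) we may therefore assume
$$\psi(u)=\int(e^{iux}-1)\nu(dx).\tag{3}$$

**Proposition 3.** *Assume (L) and (3). Then $(\psi_R)_{R\ge1}$ is bounded in $\mathcal D'(0,\infty)$. It is $A$-bounded if and only if (Z) holds.*

*Proof.* Let $h=1/R$, and let $\nu_R$ be the image of $\nu|_{\{|x|>4h\}}$ under $x\mapsto Rx$. The functions
$$\psi_R(v)-\mathcal F\nu_R(v)=\int_{|x|\le4h}(e^{iRvx}-1)\nu(dx)+\alpha\log R-\nu(\{|x|>4h\})$$
are locally bounded in $C^1$. By (2), $|\int\zeta\,\mathcal F\nu_R|\le\int|\mathcal F\zeta|\,d\nu_R\lesssim1$ for each test function $\zeta$. This proves the first claim.

Put $w=\mathbf 1_{[-1,0)}-\mathbf 1_{[0,1)}$ and $w_h=h^{-1}w(\cdot/h)$. The quantity in (Z) is $\int_{|x|>2h}|\nu*w_h|$. If it is bounded, then so is
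$$\|\nu_R*w\|_{L^1}\le\int_{|x|>2h}|\nu*w_h|\,dx+2\nu(\{h<|x|\le4h\}).$$
Since $\mathcal Fw(v)=(2-2\cos v)/(iv)$ has no zero in $(0,2\pi)$, the family $(\psi_R)$ is $A$-bounded on that interval. The identity $\psi_R(cv)=\psi_{cR}(v)-\alpha\log c$ for $c\ge1$ extends this to $(0,\infty)$.

Conversely, let $(\psi_R)$ be $A$-bounded. The Lévy measure $\nu_0(dx)=\frac\alpha2e^{-|x|}|x|^{-1}dx$ has the exponent $-\frac\alpha2\log(1+u^2)$. It satisfies (Z), because its density has derivative $O(x^{-2})$. For $\Psi(u)=\psi(u)+\frac\alpha2\log(1+u^2)$ the norms $\|\mathcal F^{-1}[\tilde\zeta_j\Psi]\|_{L^1}$ are bounded in $j$. At low frequencies we use here that $\psi$ is a smooth function plus the Fourier transform of a finite measure. As $w$ has mean zero and bounded variation,
$$\|\mathcal F^{-1}[\Psi\,\mathcal Fw_h]\|_{L^1}\lesssim\sum_{j\ge0}\|\mathcal F^{-1}[\zeta_j]*w_h\|_{L^1}\lesssim\sum_{j\ge0}\min\{2^jh,(2^jh)^{-1}\}\lesssim1.$$
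The function on the left is $\int(w_h(x-y)-w_h(x))(\nu-\nu_0)(dy)$. For $|x|>2h$ it equals $(\nu-\nu_0)*w_h(x)$, so (Z) follows. ∎

**Example.** Finite measures satisfy (Z). So does $\nu(dx)=k(x)|x|^{-1}dx$ if $k$ has bounded variation, since the density then has variation $O(1/h)$ on $\{|x|>h\}$. In contrast, an atom $x$ contributes $2\nu(\{x\})+o(1)$ to (Z) as $h\downarrow0$. Thus (Z) fails if the atoms of $\nu$ have infinite total mass.

## 3 Logarithms in the Wiener algebra

This section proves the following tool.

**Proposition 4.** *Let $\psi_n$ be continuous functions on an open interval $\Omega$. Let $G$ be the additive group of all $t\in\mathbb R$ for which $(e^{t\psi_n})_n$ and $(e^{-t\psi_n})_n$ are $A$-bounded.*

*(i) If $G\ne\{0\}$, then $(\operatorname{Re}\psi_n)$ is $A$-bounded.*

*(ii) If $G$ is dense and $(\psi_n)$ is bounded in $\mathcal D'(\Omega)$, then $(\psi_n)$ is $A$-bounded.*

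We first state the results that we cite. A *character* is a nonzero multiplicative linear functional. An *$L$-subalgebra* of a measure algebra is a closed subalgebra that contains, with each measure, all measures absolutely continuous with respect to it. It is a *group algebra* if there is an isometric algebra and lattice isomorphism onto $L^1(H)$ for a locally compact abelian group $H$.

**Theorem** (Taylor, 1971; see also Taylor, 1973, Chaps. 7–8). *Let $S$ be a compact abelian topological semigroup, and let $\mathfrak M$ be a semisimple $L$-subalgebra of $M(S)$ with an identity $\delta$ of norm one.*

*(T1) Every invertible element of $\mathfrak M$ is an exponential times finitely many invertible elements of algebras $\mathfrak N_i+\mathbb C\delta$, where the $\mathfrak N_i$ are distinct maximal group algebras in $\mathfrak M$.*

*(T2) For each maximal group algebra $\mathfrak N$ there is a least nonnegative character of $\mathfrak M$ not vanishing on $\mathfrak N$, its critical point. Distinct $\mathfrak N$ have distinct critical points. Every character of $\mathfrak N$ extends to a character of $\mathfrak M$ whose modulus is the critical point.*

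We also use Shilov's idempotent theorem and the Arens–Royden theorem (Gamelin, 1969, Chap. III). By the latter, an element of a commutative unital Banach algebra is an exponential if its Gelfand transform has a continuous logarithm. Finally, a zero-free continuous function on a compact connected abelian group is a group character times the exponential of a continuous function (van Kampen, 1937).

### The ultrapower

Fix a free ultrafilter on $\mathbb N$. Limits in $n$, null sequences and the phrase "almost all $n$" refer to it. Let $\mathcal A$ be the Banach algebra of bounded sequences $a=(a_n)$ in $\ell^1(\mathbb Z)$ modulo null sequences, with identity $\delta$. Put $\check a_n(x)=a_n(-x)$ and $a_n^*(x)=\overline{a_n(-x)}$.

Let $X$ be the ultrapower of $\mathbb Z$. A bounded sequence in $\ell^1(\mathbb Z^k)$ defines a Loeb measure on $X^k$ (Loeb, 1975; Cutland, 1983). With respect to it, every measurable set agrees almost everywhere with an ultraproduct of sets. Likewise, every bounded measurable function agrees almost everywhere with $\lim F_n(x_n)$ for functions $F_n$ with the same bound.

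Thus $\mathcal A$ is a space of measures on $X$ that is closed under absolute continuity. Its bounded functionals are consistent families of functions in $L^\infty(P)$, where $0\le P\in\mathcal A$. They form a commutative $C^*$-algebra under pointwise operations. The measure $a\boxtimes b$ defined by $(a_n\otimes b_n)$ has image $a*b$ under addition. It extends the product measure, but to a larger $\sigma$-algebra, which is why the next lemma needs a proof.

**Lemma 5.** *Let $\chi$ be a character of $\mathcal A$, and let $P,Q\in\mathcal A$ be positive. Then $\chi(x+y)=\chi(x)\chi(y)$ almost everywhere for $P\boxtimes Q$. Consequently, products, conjugates and moduli of characters are characters.*

*Proof.* We may take $P_n,Q_n$ to be probability measures. Represent $D(x,y)=\chi(x+y)-\chi(x)\chi(y)$ by functions $D_n$ with $|D_n|\le2$. Multiplicativity gives
$$\int D(x,y)f(x)g(y)\,d(P\boxtimes Q)=0\tag{4}$$
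for all bounded measurable $f,g$. Choosing maximizers for each $n$, we get
$$\lim\sup_{|f|,|g|\le1}\Big|\int D_n(x,y)f(x)g(y)\,d(P_n\otimes Q_n)\Big|=0.$$
Let $T_n:L^2(Q_n)\to L^2(P_n)$ have the kernel $\overline{D_n}$. Write $\operatorname{tr}[(T_n^*T_n)^2]$ as a fourfold integral and freeze one $x$-variable and one $y$-variable. This standard quasirandomness argument shows that the trace tends to zero. Since $\operatorname{tr}[T_n^*T_n]\le4$, we get $\lim\operatorname{tr}[(T_n^*T_n)^l]=0$ for all $l\ge2$.

Let $c\in\mathcal A$ be the image of $\overline D\,(P\boxtimes Q)$ under addition. The sum $\sum_{i\le k}(x_i+y_i)$ is invariant under permutations $\pi$ of the $y_i$. So $c_n^{*k}$ is the image under this sum of the measure with density
$$\frac1{k!}\sum_\pi\prod_{i\le k}\overline{D_n(x_i,y_{\pi(i)})}$$
with respect to $P_n^{\otimes k}\otimes Q_n^{\otimes k}$. The squared $L^2$-norm of this density is
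$$\frac1{k!}\sum_\pi\ \prod_{\text{cycles }C\text{ of }\pi}\operatorname{tr}\big[(T_n^*T_n)^{|C|}\big].$$
Only the identity permutation contributes in the limit, whence $\|c^{*k}\|^2\le4^k/k!$. Therefore $\chi(c)=0$. By (4), $\chi(c)=\int|D|^2d(P\boxtimes Q)$. ∎

**Lemma 6.** *Let $P\in\mathcal A$ be a probability measure with $h(P)\in\{0,1\}$ for every nonnegative character $h$. Then $\chi(a^*)=\overline{\chi(a)}$ for all characters $\chi$ and all $a\ll P$.*

*Proof. Step 1.* Call a seminorm $N\le\|\cdot\|$ on $\mathcal A$ *admissible* if it is submultiplicative and $|a|\le|b|$ implies $N(a)\le N(b)$. For such $N$, the number $r=\lim_kN(P^{*k})^{1/k}$ is $0$ or $1$.

Indeed, if $r>0$, Gelfand theory gives a character $\chi$ dominated by $N$ with $|\chi(P)|=r$. Write $|\chi|(P)=\chi(fP)$ with $|f|\le1$. Then
$$r\le|\chi|(P)=|\chi((fP)^{*k})|^{1/k}\le N(P^{*k})^{1/k},$$
so $r=|\chi|(P)\in\{0,1\}$.

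*Step 2.* For a positive sequence $\lambda=(\lambda_n)$ put
$$N_\lambda(a)=\lim_{\eta\downarrow0}\lim_n\sum_x(|a_n(x)|-\eta\lambda_n)_+.$$
The sum is the $\ell^1$-distance from $a_n$ to the sequences bounded by $\eta\lambda_n$. Together with $\|a_n*b_n\|_\infty\le\|a_n\|_1\|b_n\|_\infty$, this shows that $N_\lambda$ is admissible. It is additive on positive elements, since $(x+y-t)_+\ge(x-t)_++(y-t)_+$ for $x,y,t\ge0$. We claim that there is $K$ such that, for every $\lambda$,
$$N_\lambda(P^{*K})>\tfrac12\quad\Longrightarrow\quad N_\lambda(P^{*k})=1\text{ for all }k\ge1.\tag{5}$$

Otherwise, Step 1 provides for each $K$ some $\lambda$ with $N_\lambda(P^{*K})>1/2$ and $N_\lambda(P^{*k})^{1/k}\to0$. For $a\ge0$ define
$$L_K(a)=\frac{\sum_{k\ge0}2^kN_\lambda(P^{*k}*a)}{\sum_{k\ge0}2^kN_\lambda(P^{*k})}.$$
The denominator is finite and at least $2^{K-1}$. A pointwise cluster point $L$ as $K\to\infty$ is additive and positively homogeneous, and it satisfies
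$$L(\delta)=1,\qquad L(b*a)\le\|b\|L(a),\qquad L(P*a)=\tfrac12L(a)\qquad(a,b\ge0).$$
Hence $N(b)=\inf\{c\ge0:L(|b|*a)\le cL(a)\text{ for all }a\ge0\}$ is admissible, with $N(P^{*k})=2^{-k}$. This contradicts Step 1.

*Step 3.* Let $\lambda_n$ be a $1/3$-quantile of $P_n^{*K}(Y)$, where $Y\sim P_n^{*K}$. Then $N_\lambda(P^{*K})\ge2/3$. By (5) and additivity,
$$N_\lambda(\rho)=\|\rho\|\quad\text{whenever }0\le\rho\le P^{*k},\ k\ge1.\tag{6}$$
The restriction $\tau_n$ of $P_n^{*K}$ to $\{P_n^{*K}\le\lambda_n\}$ has mass at least $1/3$.

Let $\chi$ be a character with $|\chi|(P)=1$, and consider the character $\omega(x)=\chi(x)\chi(-x)$. We claim that $\omega=1$ almost everywhere for each $\rho$ with $0\le\rho_n\le P_n^{*k}$ and $\|\rho_n\|_\infty\le\lambda_n$. If not, restrict $\rho$ so that $\rho\ne0$ and $\omega\ne1$ almost everywhere. Put $\kappa_n=\rho_n*\check\rho_n$. By Plancherel's identity,
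$$\|\kappa_n\|_2^2=\|\rho_n*\rho_n\|_2^2\ge\eta\lambda_n\sum_x(\rho_n*\rho_n(x)-\eta\lambda_n)_+.$$
By (6) applied to $\rho*\rho$, the measure $m$ on $X^2$ defined by
$$m_n(x,y)=\rho_n(x)\rho_n(y)\kappa_n(x-y)/\lambda_n$$
therefore has positive mass $\lim\|\kappa_n\|_2^2/\lambda_n$.

We have $m\le\rho\boxtimes\rho$, and the image of $m$ under $(x,y)\mapsto(x-y,y)$ is at most $\kappa\boxtimes\rho$. Two applications of Lemma 5 give, $m$-almost everywhere,
$$\chi(x)=\chi(x-y)\chi(y)=\chi(x)\omega(y).$$
Since $|\chi(x)|=1$, this is a contradiction.

The claim applies to $\tau$ and to $\tau*P$. So $\omega(\tau)=\omega(\tau)\omega(P)=\|\tau\|$, and $\omega(P)=1$. Thus $\chi(-x)=\overline{\chi(x)}$ for $P$-almost all $x$.

If instead $|\chi|(P)=0$, then $\chi(-x)$ also vanishes $P$-almost everywhere. Otherwise the first case, applied to the reflected character, would give $\chi\neq0$. In both cases the assertion follows by integration. ∎

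### Localization at frequency zero

Let $\Sigma$ be the set of characters of $\mathcal A$ with $\chi(\delta_1)=1$. It contains all nonnegative characters. For each real null sequence $v$ it also contains the unimodular character $e_v(a)=\lim\hat a_n(v_n)$. For $0<\eta<\pi$ let $\mathcal B_\eta$ be the ultrapower of $A([-\eta,\eta])$, which is a quotient of $\mathcal A$.

**Lemma 7.** *There are an algebra $\mathfrak M$ as in Taylor's theorem, with spectrum $\Sigma$, and a positive surjective homomorphism $\theta:\mathcal A\to\mathfrak M$ with the following properties.*

*(a) If $P\ge0$ and $m\ll\theta P$, then $m=\theta a$ for some $a\ll P$ with $\theta|a|=|m|$ and $\|a\|=\|m\|$. Every $m\in\mathfrak M$ arises in this way.*

*(b) The map $\theta$ factors through each $\mathcal B_\eta$. If $\theta a$ is invertible, or an exponential, then so is the image of $a$ in $\mathcal B_\eta$ for small $\eta$.*

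*(c) The only idempotents of $\mathfrak M$ are $0$ and $\delta$.*

*Proof.* We follow the construction of Taylor (1965). By Lemma 5 the closed span of $\Sigma$ is a unital $C^*$-algebra $C(S)$. Define $\theta a\in M(S)$ by $\int F\,d\theta a=F(a)$, and put $\mathfrak M=\theta\mathcal A$. For $P\ge0$, the map $F\,\theta P\mapsto FP$, $F\in C(S)$, extends to an isometry $L^1(\theta P)\to L^1(P)$. It preserves moduli and is a right inverse of $\theta$. Since $|\theta a|\le\theta|a|$, this proves (a). It also shows that $\mathfrak M$ is closed in norm and under absolute continuity.

No nonzero $F\in C(S)$ annihilates $\mathfrak M$, so every nonempty open subset of $S$ carries a probability measure from $\mathfrak M$. For $F=\sum c_i\chi_i$ with $\chi_i\in\Sigma$ and probability measures $P,Q$,
$$\Big|\sum c_i\chi_i(P)\chi_i(Q)\Big|=|F(P*Q)|\le\|F\|.$$
Hence $|\sum c_i\chi_i(s)\chi_i(s')|\le\|F\|$ for all $s,s'\in S$. So the rule $\chi(ss')=\chi(s)\chi(s')$, $\chi\in\Sigma$, makes $S$ a compact abelian topological semigroup and $\theta$ a homomorphism. As $\theta\delta_1=\theta\delta$, the spectrum of $\mathfrak M$ is exactly $\Sigma$. It separates the points of $\mathfrak M$.

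Let $\Delta_\eta$ be the spectrum of $\mathcal B_\eta$, viewed in that of $\mathcal A$. Choose $w\in\ell^1(\mathbb Z)$ with $\hat w(0)=1$ and $\hat w$ supported in $[-\eta,\eta]$ modulo $2\pi$. If $a$ vanishes in $\mathcal B_\eta$, then $w*a=0$, and so $\chi(a)=0$ for $\chi\in\Sigma$. Thus $\Sigma\subseteq\Delta_\eta$. On $\Delta_\eta$ we have $\chi(\delta_1)\in e^{i[-\eta,\eta]}$. The compact sets $\Delta_\eta$ therefore decrease to $\Sigma$, which gives the claim on invertibility. If $\theta a=e^{\theta g}$, the spectrum of $a*e^{-g}$ in $\mathcal B_\eta$ lies in $\{|z-1|<1\}$ for small $\eta$. This proves (b).

If $(f_n)$ represents an idempotent of $\mathcal B_\eta$, then $(1-2f_n)^2\to1$ in norm. Taking square roots on the connected interval gives $1-2f_n\to\pm1$ in norm. By Shilov's theorem each $\Delta_\eta$ is connected. Hence so is $\Sigma$, and (c) follows. ∎

If $(f_n)$ represents an exponential in $\mathcal B_\eta$, then $f_n=e^{g_n}$ for almost all $n$ with $(g_n)$ bounded, because elements close to $1$ have small logarithms.

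For a positive sequence $\varepsilon$, call $a\in\mathcal A$ *$\varepsilon$-tight* if $\lim_{C\to\infty}\lim_n|a_n|(\{|x|>C/\varepsilon_n\})=0$. For a probability measure $P$ and bounded $\varepsilon$,
$$e_v(P)=1\text{ for all }v=o(\varepsilon)\quad\Longrightarrow\quad P\text{ is }\varepsilon\text{-tight}.\tag{7}$$
Indeed, otherwise $\lim P_n(\{|x|>C_n/\varepsilon_n\})>0$ for some $C_n\to\infty$. This contradicts the truncation inequality $P_n(\{|x|>2/r\})\le2\max_{|v|\le r}(1-\operatorname{Re}\hat P_n(v))$.

**Lemma 8.** *If $\theta a$ is invertible, then it is an exponential times $\theta((\delta_{x_n})*b_1*\dots*b_l)$, where $x_n\in\mathbb Z$ and $l\ge0$. The $b_j$ are associated with distinct maximal group algebras $\mathfrak N_j$ with spectra $\mathbb R\times\Gamma_j$, and they have the following properties.*

*There are a positive null sequence $\varepsilon^j$ (the scale of $b_j$), a real number $\xi_j\ne0$ and a nonzero function $m_j:\Gamma_j\to\mathbb Z$ such that $b_j$ is $\varepsilon^j$-tight and, for $\chi\in\Sigma$ and $s\in\mathbb R$,*
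$$\chi(e_{s\varepsilon^j}b_j)=\begin{cases}\exp\big(2i\,m_j(\gamma)\arctan(r+s\xi_j)\big)&\text{if }\chi|_{\mathfrak N_j}=(r,\gamma),\\ 1&\text{if }\chi|_{\mathfrak N_j}=0.\end{cases}\tag{8}$$

*Proof.* Consider one factor in (T1), with $\mathfrak N\cong L^1(H)$.

Suppose first that $\delta\in\mathfrak N$. Then $H$ is discrete, and $\hat H$ is connected by Lemma 7(c). By the theorems of van Kampen and Arens–Royden, the factor is an exponential times a point mass of $H$. Lift this point mass to a probability measure $P$. Then $|\chi(P)|=1$ on $\Sigma$, so $P*\check P$ is $1$-tight by (7). Hence there are $C$ and integers $x_n$ with $P_n([x_n-C,x_n+C])\ge3/4$ for almost all $n$. Every $\chi\in\Sigma$ takes a value within $1/2$ of $1$ on $P*(\delta_{-x_n})$. So the factor is an exponential times $\theta(\delta_{x_n})$.

Now let $\delta\notin\mathfrak N$. By Lemma 7(c), $H$ has no compact open subgroup. The structure theorem for locally compact abelian groups gives $H=\mathbb R\times H'$ and $\hat H=\mathbb R\times\Gamma$. Up to a scalar, the transform $F$ of the factor tends to $1$ at infinity. The winding number $m(\gamma)$ of $F(\cdot,\gamma)$ is continuous with compact support. If $m=0$, then $F$ has a continuous logarithm vanishing at infinity, and the factor is an exponential. Thus $m$ determines the factor up to exponentials.

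Let $m\ne0$. Its periods form a compact open subgroup of $\Gamma$, whose annihilator $K\subseteq H'$ is compact and open. We may replace $F$ by $((1+ir)/(1-ir))^{m(\gamma)}$, the transform of an element of $\delta+L^1(\mathbb R\times K)$. Lift the product of the standard normal law and the Haar probability of $K$ to a probability measure $P$. By Lemma 7(a), the new factor is $\theta b$ with $b-\delta\ll P$.

For a null sequence $v$, the restriction of $e_v$ to $L^1(\mathbb R\times K)$ is a point $\xi(v)\in\mathbb R\times\hat K$, and $\xi$ is additive. Moreover, $e_v(P)=e^{-r^2/2}$ if $\xi(v)=(r,0)$, and $e_v(P)=0$ otherwise.

Let $\varepsilon_n$ be the least $v\in(0,1]$ with $\operatorname{Re}\hat P_n(v)=1/2$, and $\varepsilon_n=1$ if there is none. For null $v$ with $|v_n|\le\varepsilon_n$ we have $\xi(v)\in[-2,2]\times\{0\}$. By additivity, $\xi(v)=0$ for $v=o(\varepsilon)$. So $P$, and hence $b$, is $\varepsilon$-tight by (7).

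If $\lim\varepsilon_n>0$, tightness would give $\theta P=\delta\in\mathfrak N$. Thus $\varepsilon$ is null, and $e_\varepsilon(P)=1/2$ shows $\xi(\varepsilon)\ne0$. The additive map $s\mapsto\xi(s\varepsilon)\in\mathbb R\times\{0\}$ is bounded on $[-1,1]$ and therefore linear. This proves (8). ∎

*Proof of Proposition 4.* If a conclusion fails, pass to a subsequence along which the norms in some $A(J)$ tend to infinity. By a partition of unity, it suffices to bound these functions, for almost all $n$, on a neighborhood of each point. We translate that point to $0$. For $t\in G$, choose $a^t\in\mathcal A$ with $\hat a^t_n=e^{t\psi_n}$ on a fixed neighborhood of $0$. Then $\theta a^t$ is invertible by Lemma 7(b).

(i) Let $a=a^t$ with $t\ne0$. By (T1) and Lemma 7(a),
$$\chi(a)=e^{\chi(g)}\prod_j(z_j+\chi(a_j)),\qquad\chi\in\Sigma,$$
where $g\in\mathcal A$, $z_j\in\mathbb C$, and each $\theta|a_j|$ is nonzero and lies in a group algebra. On a group algebra, a nonnegative character is either zero or the total mass. So Lemma 6 applies to $|a_j|/\|a_j\|$. Using the displayed formula also for the character $b\mapsto\overline{\chi(b^*)}$, which belongs to $\Sigma$, we obtain
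$$\chi(a*a^*)=e^{\chi(g+g^*)}\prod_j|z_j+\chi(a_j)|^2.$$
The product is positive, so $\theta(a*a^*)$ is an exponential. By Lemma 7(b), $e^{2t\operatorname{Re}\psi_n}=e^{g_n}$ near $0$ with $(g_n)$ bounded. Thus $2t\operatorname{Re}\psi_n=\operatorname{Re}g_n$ is bounded.

(ii) By Lemmas 7(b) and 8, for $t\in G\setminus\{0\}$ and almost all $n$,
$$t\psi_n=g_n+\ell_n+\sum_j\beta_{j,n}\quad\text{on some }[-\eta,\eta].\tag{9}$$
Here $(g_n)$ is bounded in $A([-\eta,\eta])$, $\ell_n$ is affine, $b_j$ is invertible in $\mathcal B_\eta$, and $\beta_{j,n}$ is a continuous logarithm of $\hat b_{j,n}$. If the sum is empty for some $t\neq0$, then $(\ell_n)$ is bounded in $\mathcal D'(-\eta,\eta)$. Its coefficients are then bounded, and we are done. We assume that the sum is never empty and show that $G$ is discrete.

Fix $t$, and let $\varepsilon$ be a positive null sequence with $c_j:=\lim\varepsilon_n/\varepsilon^j_n<\infty$ for all $j$. By tightness, $e_{s\varepsilon}b_j=e_{c_js\varepsilon^j}b_j$. By (8), the curve $s\mapsto\chi(e_{s\varepsilon}b_j)$ has equal limits at $\pm\infty$. Let $I_t(\chi)\in\mathbb Z$ be the sum over $j$ of the winding numbers of these curves.

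*Claim 1. The function $I_t$ is nonconstant on $\Sigma$ if and only if some $c_j>0$.*

Indices with $c_j=0$ contribute nothing. Among the others, choose $j$ whose critical point is minimal, and choose $\gamma$ with $m_j(\gamma)\ne0$. By (T2), the character $(0,\gamma)$ extends to some $\chi\in\Sigma$ that vanishes on the other $\mathfrak N_i$ with $c_i>0$. Then $I_t(\chi)=\pm m_j(\gamma)\ne0$. For a cluster point $\chi'$ of $\chi e_{s\varepsilon}$ as $s\to\infty$, all the curves are constant, so $I_t(\chi')=0$.

*Claim 2. For fixed $\varepsilon,\chi,\chi'$, the number $(I_t(\chi)-I_t(\chi'))/t$ is the same for all $t\in G\setminus\{0\}$ for which it is defined.*

Put $Df_n(v)=f_n(v+\varepsilon_n)-f_n(v)$. By tightness,
$$\lim_{M\to\infty}\lim_n\sup_{|s|\le1/M}\|e^{is\varepsilon_n\cdot}b_{j,n}-b_{j,n}\|_1=0.$$
For large fixed $M$, the quotients $e_{(k+1)\varepsilon/M}b_j\big/e_{k\varepsilon/M}b_j$, $0\le k<M$, are therefore close to $1$ in $\mathcal B_{\eta/2}$. As the estimate is uniform in $s$, $D\beta_j$ is the sum of their principal logarithms. So $D\beta_j\in\mathcal B_{\eta/2}$, and $\chi(D\beta_j)$ is the increment of $\log\chi(e_{s\varepsilon}b_j)$ over $0\le s\le1$.

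Each $D\ell_n$ is constant. By (9), the sequence $d=(D\psi_n-D\psi_n(0))$ thus defines an element of $\mathcal B_{\eta/2}$, and its values on $\Sigma$ do not depend on $t$. Lift $(g_n)$ to $g\in\mathcal A$ and write $\chi_k=\chi e_{k\varepsilon}$. Then
$$t\chi_k(d)=C+\chi_{k+1}(g)-\chi_k(g)+\sum_j\big[\log\chi(e_{s\varepsilon}b_j)\big]_{s=k}^{k+1},$$
where $C$ depends neither on $\chi$ nor on $k$.

Subtract the same identity for $\chi'$ and sum over $-N\le k<N$. The sequence
$$\chi_N(g)-\chi_{-N}(g)=\int(e_\varepsilon^N-e_\varepsilon^{-N})\chi\,dg$$
tends to zero in the Cesàro sense by dominated convergence, and likewise for $\chi'$. Hence $2\pi i(I_t(\chi)-I_t(\chi'))/t$ is the Cesàro limit of $\sum_{-N\le k<N}(\chi_k(d)-\chi'_k(d))$. This proves Claim 2.

Finally, fix $t_0\in G\setminus\{0\}$ and let $\varepsilon^0$ be the minimum of its scales. For any $t\in G\setminus\{0\}$, let $\varepsilon$ be the minimum of the scales of $t$ and $t_0$ together. By Claim 1, one of $I_t$ and $I_{t_0}$ is nonconstant, and by Claim 2 both are. So $\lim\varepsilon_n/\varepsilon^0_n>0$, and we may use $\varepsilon=\varepsilon^0$ for every $t$. Choose $\chi,\chi'$ with $m:=I_{t_0}(\chi)-I_{t_0}(\chi')\ne0$. Claim 2 gives $mt/t_0\in\mathbb Z$ for all $t\in G$, so $G$ is not dense. ∎

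## 4 An isomorphism theorem

**Theorem 9.** *Let $\mu$ be an IDD on $\mathbb R$, and let $\mathcal T$ be the set of all $t>0$ for which $\mu^{*t}$ has an exact order.*

*(i) The set $\mathcal T$ is empty, or $t_0\mathbb N$ for some $t_0>0$, or $(0,\infty)$.*

*(ii) We have $\mathcal T=(0,\infty)$ if and only if (L) holds for some $\alpha\ge0$ and (Z) holds. In that case $\mu^{*t}$ has exact order $\alpha t$.*

*(iii) If $\mathcal T\ne\emptyset$, then (L) holds for some $\alpha\geq0$ and $\nu_s$ satisfies (Z).*

*In particular, suppose that near the origin $\nu$ is symmetric or concentrated on one half line. Then $\mu$ has exact order $\alpha$ if and only if (L) and (Z) hold.*

*Proof.* If $\mu^{*t_1}$ has exact order $\alpha t_1$, then Lemma 1 gives $|\varphi(u)|\asymp(1+|u|)^{-\alpha}$. So $\alpha t$ is the only possible order of $\mu^{*t}$, and (L) holds by Lemma 2. We may therefore assume (L) and (3) throughout. By Lemma 1, $\mathcal T$ is the positive part of the group $G$ of all $t$ for which both families $(e^{\pm t\psi_R})_{R\ge1}$ are $A$-bounded.

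If (Z) holds, then $(\psi_R)$ is $A$-bounded by Proposition 3, and so $G=\mathbb R$. Conversely, let $G$ be dense. By Propositions 3 and 4(ii), every sequence $(\psi_{R_n})$ is $A$-bounded. Hence the whole family is, and (Z) holds. A subgroup of $\mathbb R$ that is not dense is trivial or cyclic. This proves (i) and (ii).

If $G\ne\{0\}$, then $(\operatorname{Re}\psi_R)$ is $A$-bounded by Proposition 4(i). This is the family belonging to the Lévy measure $(\nu+\check\nu)/2$, so Proposition 3 gives (iii). In the symmetric and one-sided cases, (Z) for $\nu_s$ is equivalent to (Z) for $\nu$, since the condition treats the two half lines separately and ignores finite measures. ∎

**Example (the lattice case).** We use the factor $(1+iu)/(1-iu)$. It is the classical obstruction to taking logarithms of invertible measures (Taylor, 1971), and it also appears in the representations of Berger (2019). Let $c_n=2^{n^2}$, and let $\psi$ be given by (3) with $\nu(dx)=k(x)|x|^{-1}dx$ and
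$$k(x)=e^{-|x|}+\operatorname{sign}(x)\sum_{n\ge1}\cos(c_nx)\big(e^{-c_{n-1}|x|}-e^{-c_n|x|}\big).$$
By telescoping, $0\le k(x)\le2e^{-|x|}$. We have $\psi(u)=-\log(1+u^2)+i\sum_n\Theta_n(u)$, where
$$\Theta_n(u)=\sum_\pm\Big(\arctan\frac{u\pm c_n}{c_{n-1}}-\arctan\frac{u\pm c_n}{c_n}\Big).$$
So $|\varphi(u)|=(1+u^2)^{-1}$ and $\alpha=2$. We show that $\mathcal T=2\mathbb N$.

For $u>0$ outside $[c_n/2,2c_n]$ we have $|\Theta_n'(u)|\lesssim c_n/\max\{u,c_n\}^2$. Since $\Theta_n(0)=\Theta_n(\infty)=0$, this gives
$$|\Theta_n(u)|+|u\Theta_n'(u)|\lesssim\min\{u/c_n,c_n/u\}.\tag{10}$$
Fix a compact interval $J\subseteq(0,\infty)$. The set $RJ$ meets $[c_n/2,2c_n]$ only for a bounded number of indices $n$. By (10), the sum of the remaining $\Theta_n(R\,\cdot)$ is bounded in $C^1(J)$. Each $e^{\pm2i\Theta_n}$ is a product of four Fourier transforms of measures of total variation $3$. So $2\mathbb N\subseteq\mathcal T$ by Lemma 1.

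On the other hand, (10) shows that $\psi_{c_n}$ converges pointwise and locally boundedly to a function with a jump of size $i\pi$ at $v=1$. For $t\notin2\mathbb N$, the limit of $e^{-t\psi_{c_n}}$ thus has a jump. By weak-$*$ compactness of bounded sets of measures, such a limit of an $A$-bounded sequence would agree almost everywhere with a continuous function. Hence $t\notin\mathcal T$.

This law satisfies the regularity assumption of Trabs (2014), because $x\nu_s(dx)=2e^{-x}dx$. By the remark after Lemma 1, $1/\varphi$ nevertheless fails to map $B^{s+2}_{\infty,\infty}$ boundedly into $B^s_{\infty,\infty}$. So the order in the multiplier theorem of that paper cannot always be taken equal to the decay exponent.

**Example (decay does not suffice for symmetric laws).** For $n\ge1$ and $2^n\le j<2^{n+1}$, put $U_n=4^{2^{n+1}}$ and $u_j=jU_n$. Let
$$\nu(dx)=(1+\cos(u_jx))|x|^{-1}dx\quad\text{on }\{2^{-j}<|x|\le2^{1-j}\},\qquad j\ge2,$$
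and let $\nu$ vanish elsewhere. The $j$-th cosine contributes $O(\min\{1,2^j/||u|-u_j|\}+2^{-j})$ to the exponent (3). Since $u_j-u_{j-1}\ge4^j$, these contributions have a bounded sum. Thus $\varphi(u)\asymp(1+|u|)^{-2}$.

Now take $h=(2^nU_n)^{-1}$, so that $hu_j\in[1,2)$ for $2^n\le j<2^{n+1}$. For $2^{-j}+h<x<2^{1-j}-h$,
$$|\nu*w_h(x)|=|\mathcal Fw(hu_j)|\,|\sin(u_jx)|/x+O(hx^{-2}).$$
Each of these $2^n$ intervals contributes at least a fixed positive amount to (Z). So (Z) fails, and $\mathcal T=\emptyset$ by Theorem 9.

We close with a consequence for densities. It is an analogue of the results of Wolfe (1971) and Trabs (2014) that includes the endpoint and integer values of $\alpha$.

**Corollary 10.** *Assume (L) and (Z). Then $\mu\in B^s_{p,q}(\mathbb R)$ if and only if $s<\alpha-1+1/p$, or $s=\alpha-1+1/p$ and $q=\infty$. Moreover, $\mu$ has a density whose derivatives of orders $0,\dots,n$ are bounded and uniformly continuous if and only if $n<\alpha-1$.*

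*Proof.* By Theorem 9,
$$\|\mathcal F^{-1}[\zeta_j]*\mu\|_{L^p}\asymp2^{-j\alpha}\|\mathcal F^{-1}[\zeta_j]\|_{L^p}\asymp2^{j(1-1/p-\alpha)}.$$
This gives the first claim and the sufficiency in the second. Conversely, such a density satisfies $2^{jn}\|\mathcal F^{-1}[\zeta_j]*\mu\|_{L^\infty}\to0$, which forces $n<\alpha-1$. ∎

## References

Berger, D. (2018). On the integral modulus of infinitely divisible distributions. arXiv:1805.01641.

Berger, D. (2019). On quasi-infinitely divisible distributions with a point mass. *Math. Nachr.* 292, 1674–1684.

Cutland, N. J. (1983). Nonstandard measure theory and its applications. *Bull. London Math. Soc.* 15, 529–589.

Gamelin, T. W. (1969). *Uniform Algebras*. Prentice-Hall.

Hu, E. and G. Zhao (2023). Non-local operators with low singularity kernels: regularity estimates and martingale problem. arXiv:2304.14056.

van Kampen, E. R. (1937). On almost periodic functions of constant absolute value. *J. London Math. Soc.* 12, 3–6.

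Loeb, P. A. (1975). Conversion from nonstandard to standard measure spaces and applications in probability theory. *Trans. Amer. Math. Soc.* 211, 113–122.

Nickl, R. and M. Reiß (2012). A Donsker theorem for Lévy measures. *J. Funct. Anal.* 263, 3306–3332.

Nikolski, N. (1999). In search of the invisible spectrum. *Ann. Inst. Fourier* 49, 1925–1998.

Rudin, W. (1962). *Fourier Analysis on Groups*. Interscience.

Taylor, J. L. (1965). The structure of convolution measure algebras. *Trans. Amer. Math. Soc.* 119, 150–166.

Taylor, J. L. (1971). The cohomology of the spectrum of a measure algebra. *Acta Math.* 126, 195–225.

Taylor, J. L. (1973). *Measure Algebras*. CBMS Regional Conference Series in Mathematics 16. Amer. Math. Soc.

Trabs, M. (2014). On infinitely divisible distributions with polynomially decaying characteristic functions. arXiv:1405.3524.

Triebel, H. (2010). *Theory of Function Spaces*. Birkhäuser.

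Wolfe, S. J. (1971). On the continuity properties of L functions. *Ann. Math. Statist.* 42, 2064–2073.

Zygmund, A. (1945). Smooth functions. *Duke Math. J.* 12, 47–76.
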